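# How Much of a Deleted Penalty Comes Back? Tight Bounds for Fairness Through Unawareness in Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A logistic regression that uses a protected attribute gives one group an explicit penalty. When the attribute is deleted and the model is refitted, the remaining features restore some of this penalty. We determine how much they can restore. For Gaussian and many other elliptical features, and for arbitrary labels, the refitted model selects the two groups at the same rates as the aware model with its penalty multiplied by some number $\rho$. We find the exact worst case of $\rho$ as a function of the distance $\mu$ between the groups' feature distributions. It increases from 0 to 2 and crosses 1 at $\mu^*\approx1.754$. For Gaussian features, unawareness therefore helps the disadvantaged group at every selection capacity whenever the features predict group membership with AUROC below 0.89. Beyond $\mu^*$ it can harm that group at every capacity. We also give an exact criterion that refers only to the aware model and allows arbitrarily strong proxies.

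## 1 Introduction

Logistic regression (LR) is often used to rank people for scarce resources such as job training. If the model includes a protected attribute, its coefficient acts as a visible penalty on one group. Fairness through Unawareness (FtU) removes the attribute. The standard objection is that correlated features will take its place [14]. This objection does not say whether they will restore a tenth of the penalty, all of it, or more.

Höltgen and Oliver [7] recently argued that FtU often yields a less discriminatory model of similar accuracy. Their evidence for LR concerns two different models. Their Proposition 6 computes the reduction in disparate impact for the *masked* model, in which the protected coefficient is set to zero and nothing else changes. Their experiments use the *refitted* model, which is trained without the attribute. Only the refitted model can adapt to proxies, so the proposition does not cover it.

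We ask **what fraction of the deleted penalty refitting can restore**. For least squares, the omitted-variable formula says that a fraction $R^2$ of the deleted coefficient reappears in the difference of mean scores, where $R^2$ comes from regressing the attribute on the features. This does not answer the question. Logistic coefficients have no such closed form, and selection depends on the spread of the scores as well as on their means.

Our main **contributions** are the following:

- We define the restored fraction $\rho$ and determine its worst case for every proxy strength (Proposition 2). The features are assumed to be elliptical, but neither regression needs to be correctly specified.
- We obtain the exact proxy strength below which refitting is guaranteed to reduce disparate impact (Corollary 1).
- When the disadvantaged group remains behind after masking, we give a second bound (Proposition 3) and characterise the aware score gaps for which refitting can increase disparate impact (Proposition 4).

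The **structure** is as follows. Section 2 reviews related work. Section 3 defines the restored fraction and Section 4 bounds it. Section 5 discusses how to read the bounds, and Section 6 concludes. Proofs are in Appendix A.

## 2 Related work

### 2.1 Unawareness and less discriminatory alternatives

Models of similar accuracy can differ in disparate impact [1], which motivates the search for less discriminatory algorithms [2]. FtU is proposed as one way to find them in [7]. Fox et al. [5] study how dropping features changes multiplicity, using a quadratic approximation of the logistic loss.

The difference between masking and refitting is well known. Pope and Sydnor [15], Žliobaitė and Custers [19], and Ghili et al. [6] recommend training with the attribute and neutralising it afterwards, in order to prevent proxying. Tierny et al. [18] separate direct from indirect bias in linear models. Lamba et al. [10] report, for a different fairness metric, that removing the attribute helps in some applications and hurts in another. We are not aware of an earlier tight bound on how much of the gain from masking survives refitting in LR.

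### 2.2 Omitted variables

The least-squares formula goes back to Cochran [4], and Knaeble and Dutter [9] give sharp conditions for a least-squares coefficient to change sign. For LR, Neuhaus and Jewell [13] study the bias caused by omitted covariates. Matthews and Badi [12] approximate the limiting coefficients when normal covariates are omitted. Stanghellini and Doretti [16] give an exact formula for the slope of the true marginal log odds when a binary variable is omitted from a correctly specified model. Our object is the ranking produced by the fitted, generally misspecified, model.

We use three classical tools: the symmetry argument for regression on elliptical features [3, 11], Stein's integration by parts [17], and the single-crossing argument of Karlin and Novikoff [8]. The forms we need are proved in the appendix.

## 3 Refitting restores part of the penalty

### 3.1 General case

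Let $X\in\mathbb R^n$ have finite second moments, and let $Y\in\{0,1\}$ be the label. Let $G=1$ on group $\mathcal A$ and $G=0$ on group $\mathcal B$. Write $\pi=P(G=1)\in(0,1)$ and $\kappa=\pi(1-\pi)$, and assume that $1,X_1,\dots,X_n,G$ are linearly independent. As in [7], the disparate impact of a classifier $F$ and the difference in base rates are

$$
\mathsf{DI}(F)=\mathbb E[F\mid G=1]-\mathbb E[F\mid G=0],\qquad
\mathsf{DBR}=\mathbb E[Y\mid G=1]-\mathbb E[Y\mid G=0].
$$

With $\sigma(t)=1/(1+e^{-t})$, the *aware* and *refitted* models

$$
q=\sigma(b+w\cdot X+cG),\qquad q'=\sigma(b'+w'\cdot X)
$$

minimise the expected logistic loss in their respective classes. We assume that the aware minimiser exists, as it does when $0<P(Y=1\mid X,G)<1$. By strict convexity, both minimisers then exist and are unique.

Throughout, we work in the setting of [7, Proposition 6]: group $\mathcal B$ is disadvantaged and is penalised by the aware model, so

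$$
\mathsf{DBR}\ge0,\qquad c>0 .
$$

We also assume $w\ne0$. Otherwise the aware model simply ranks all of $\mathcal A$ above all of $\mathcal B$.

We compare models at equal *capacity*: each selects the fraction $p\in(0,1)$ of the population with the highest scores, breaking ties at random. We first record two elementary facts that need no further assumptions.

**Proposition 1 (Mean Predictions and Loss).** *We have $\Gamma:=\mathbb E[(q-q')G]>0$. The difference between the groups' mean predictions is $\mathsf{DBR}$ for $q$ and $\mathsf{DBR}-\Gamma/\kappa$ for $q'$. The logistic loss of $q'$ exceeds that of $q$ by at most $\kappa c^2/8$.*

Mean predictions thus always move in favour of $\mathcal B$. Selection rates need not, even when the proxies are arbitrarily weak.

**Example 1.** Let $\pi=1/2$, $H=2G-1$ and $\epsilon\in(0,1)$. Let $N=H$ with probability $(1+\epsilon)/2$ and $N=-H$ otherwise. Independently, let $X=LN$ with probability $\delta$ and $X=N$ otherwise. Set $P(Y=1\mid X,G)=\sigma(H-sX)$.

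At $s=\delta=0$ we have $\operatorname{Cov}(Y,X)>0$. This remains true if we first take $s>0$ small, then $L>1+2/s$, and then $\delta>0$ small. The refitted slope is then positive. At capacity $\delta/2$, the aware model selects $\{X=-L\}$ and the refitted model selects $\{X=L\}$. The selection rate of $\mathcal B$ falls from $\delta(1+\epsilon)/2$ to $\delta(1-\epsilon)/2$.

A guarantee for all capacities therefore needs an assumption on the shape of the features.

### 3.2 Special case: Elliptical features

From here on, we assume the following.

**Assumption E.** After an invertible affine change of coordinates, $X=Z+Gm$, where $m\neq0$ and $Z$ is spherically symmetric and independent of $G$. The coordinate $Z_1$ has density $f=e^{-\psi}$ with $\psi\in C^2(\mathbb R)$ and $\psi''\le1$.

We call $\mu=|m|$ the *proxy strength*. For Gaussian groups with a common covariance matrix, $\mu$ is the Mahalanobis distance between them. The condition $\psi''\le1$ fixes the scale, and any finite upper bound can be brought to this form. For example, multivariate $t$ features with $\nu>2$ degrees of freedom are covered, with $\mu$ equal to $\sqrt{(\nu+1)/(\nu-2)}$ times the Mahalanobis distance. No model is assumed for the labels.

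Write $s=|w|$, $u=w/s$, $s'=|w'|$ and $u'=w'/s'$, and define

$$
a=u\cdot m,\qquad d=a+c/s,\qquad z=u'\cdot m .
$$

These are the standardised score *gaps* of the masked, aware and refitted models. Up to an increasing transformation, a score with gap $x$ is distributed jointly with $G$ as $Z_1+xG$. If $w'=0$, selection is a lottery and we set $u'=0$ and $z=0$.

At capacity $p$, the cut-off $t$ for gap $x$ solves $\pi P(Z_1>t-x)+(1-\pi)P(Z_1>t)=p$. It increases strictly with $x$. A larger gap therefore means fewer places for $\mathcal B$, and larger disparate impact, at every capacity. We define the **restored fraction** as

$$
\rho=\frac{z-a}{d-a}.
$$

That is, at every capacity the refitted model has the same group selection rates as the score $w\cdot X+\rho cG$. If $\rho=0$, refitting achieves as much as masking. If $\rho>1$, it leaves $\mathcal B$ worse off than the explicit penalty did.

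The following identity links the two fits. Let $\alpha=\mathbb E[q\,u\cdot Z]$ and $\alpha'=\mathbb E[q'\,u'\cdot Z]$.

**Lemma 1.** *We have $\alpha>0$, and $\alpha'>0$ unless $w'=0$. Moreover,*

$$
\alpha'u'=\alpha u+\Gamma m,\qquad\text{and hence}\qquad \alpha'z=\alpha a+\Gamma\mu^2. \tag{1}
$$

*Consequently $z\ge a$, and $\alpha'>\alpha$ whenever $a\ge0$.*

## 4 Tight bounds on the restored fraction

### 4.1 A general bound in terms of proxy strength

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $x\ge0$, define

$$
K(x)=\frac{2\Phi(x/2)-1}{4\varphi(x/2)}=\frac x4\int_0^1 e^{x^2(1-t^2)/8}\,dt. \tag{2}
$$

This function increases from 0 to $\infty$. Let $d_*=d_*(\mu)$ be the solution of $\mu K(d_*)=1$.

**Proposition 2 (Tight Bound on the Restored Fraction).** *In every dimension, for all group sizes and all label distributions,*

$$
0\le\rho\le\theta(\mu):=\frac{2\mu}{\mu+d_*(\mu)} .
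$$

*For every $\mu>0$, the supremum of $\rho$ equals $\theta(\mu)$. It is approached with one Gaussian feature, equal group sizes and a correctly specified aware model.*

That is, the disparate impact of the refitted model lies between that of the masked model and that of the aware model with $c$ replaced by $\theta(\mu)c$.

The function $\theta$ increases from 0 to 2, so refitting never doubles the penalty. It equals 1 at the solution $\mu^*\approx1.754$ of $\mu K(\mu)=1$. For weak proxies, (2) gives $\theta(\mu)\sim\mu/\sqrt{2\log(1/\mu)}$, which is of larger order than $R^2$. Table 1 lists some values.

| $\mu$ | 0.25 | 0.5 | 1 | 1.5 | $\mu^*$ | 2 | 3 |
|---|---|---|---|---|---|---|---|
| AUROC for predicting $G$ | 0.57 | 0.64 | 0.76 | 0.86 | 0.89 | 0.92 | 0.98 |
| $R^2$ | 0.02 | 0.06 | 0.20 | 0.36 | 0.43 | 0.50 | 0.69 |
| $\theta(\mu)$ | 0.12 | 0.27 | 0.59 | 0.87 | 1 | 1.11 | 1.43 |

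*Table 1: The worst-case restored fraction. The AUROC $\Phi(\mu/\sqrt2)$ and $R^2=\mu^2/(4+\mu^2)$ refer to Gaussian groups of equal size.*

**Corollary 1 (Less Discriminatory Models through Refitting).** *If $\mu<\mu^*$, the refitted model has strictly smaller disparate impact than the aware model at every capacity, and its logistic loss is larger by at most $c^2/32$. Even with unrelated thresholds in $(0,1)$ for the two models, refitting cannot both lower the selection rate of $\mathcal B$ and raise that of $\mathcal A$. For every $\mu>\mu^*$, there are Gaussian data on which refitting increases disparate impact at every capacity.*

The worst case is an instance of Simpson's paradox.

**Example 2.** Let $\pi=1/2$, $X\mid G\sim N(\mu G,1)$ and $d>d_*$, and set

$$
P(Y=1\mid X,G)=\sigma\big(s(-X+(d+\mu)G-d/2)\big).
$$

Within each group, low values of $X$ predict success. This favours $\mathcal B$ and offsets part of the penalty. For large $s$, the refitted model reverses the sign of $X$ and uses it as a proxy. With $\mu=3$ and $d=1.2$, both models select half of the population at the usual threshold $1/2$, and refitting raises disparate impact from 0.45 to 0.87.

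Two lemmas drive the upper bound. The first limits how strongly a score can covary with group membership, relative to how strongly it varies within groups.

**Lemma 2.** *Let $Q=\sigma(b+s(Z_1+xG))$ with arbitrary $b,x\in\mathbb R$ and $s>0$. Then $\operatorname{Cov}(Q,G)$ has the sign of $x$, and*

$$
|\operatorname{Cov}(Q,G)|\le K(|x|)\,\mathbb E[QZ_1].
$$

Since $\operatorname{Cov}(q,G)=\kappa\,\mathsf{DBR}$, this shows in particular that $d\ge0$. The second lemma gives a necessary condition for the whole penalty to come back.

**Lemma 3.** *If $w'\neq0$ and $z\ge d$, then*

$$
d\left(d-\frac{\alpha a+\alpha'z}{\alpha+\alpha'}\right)\ge4 .
$$

### 4.2 Bounds in terms of the aware model

In Example 2, the masked model favours $\mathcal B$. We now consider $a\ge0$, so that masking does not put $\mathcal B$ ahead. This corresponds to the first case of [7, Proposition 6]. The relevant quantity is $d(d-a)$, the aware gap times the standardised penalty.

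**Proposition 3 (Bound for Moderate Disparities).** *If $a\ge0$ and $d(d-a)<4$, then*

$$
\rho\le\frac{\mu^2-a^2}{\mu^2-a^2+4-d(d-a)} .
$$

For small $d$, this bound is close to $\mu^2/(4+\mu^2)$, the value that least squares suggests. If we only ask whether $\rho<1$, the constant 4 can be doubled, and no further.

**Proposition 4 (Exact Criterion for Arbitrary Proxies).** *Fix $0\le a<d$.*

1. *If $d(d-a)\le8$, then $\rho<1$ on all data with masked gap $a$ and aware gap $d$, whatever the value of $\mu$.*
2. *If $d(d-a)>8$, there are data with these gaps, two Gaussian features and a correctly specified aware model for which $\rho>1$.*

## 5 Discussion: Reading the bounds

The bounds can be evaluated before refitting. Proposition 2 needs only the feature distribution. With Gaussian features at Mahalanobis distance 1, at least 41% of the penalty stays removed, for every prediction target. If the aware model is also known, Proposition 3 can say more. With $a=0.3$ and $d=0.8$, for example, at least 79% stays removed.

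Proposition 4 offers one explanation of why FtU helps in experiments such as those of [7]. Its condition holds whenever $d\le2\sqrt2$. For Gaussian features, this means that the aware model's disparate impact is at most $2\Phi(\sqrt2)-1\approx0.84$ at every threshold. In this setting, refitting can therefore hurt $\mathcal B$ only if the masked model favours $\mathcal B$ or the aware model almost separates the groups.

The results concern unregularised population fits, two groups, and features with a common elliptical shape. Categorical census data do not satisfy this assumption, and Example 1 shows that it cannot simply be dropped. The bound $\theta(\mu)$ is tight over all group sizes and may be conservative for a given small minority. Finally, disparate impact is signed and is compared at equal capacity. Its absolute value can grow if $\mathcal B$ overtakes $\mathcal A$, and at a fixed probability threshold it also responds to changes in the total number selected.

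## 6 Conclusion

For elliptical features, refitting a logistic regression restores at most a fraction $\theta(\mu)$ of a deleted penalty, and no smaller function of $\mu$ has this property. Below $\mu^*$, this carries the case for FtU over from the masked model to the model that is actually trained. Above $\mu^*$, refitting can be worse than the explicit penalty, although not for moderate disparities that persist after masking. We leave open the exact worst case for prescribed unequal group sizes and for more than two groups.

## Ethical considerations

A reduction in disparate impact does not establish that a model is fair or that its use is justified. Our guarantees depend on distributional assumptions and do not replace an audit of selection rates, which requires access to the protected attribute.

## A Proofs

Write $D=\operatorname{Cov}(q,G)$ and $D'=\operatorname{Cov}(q',G)$. The first-order conditions of the two fits are

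$$
\mathbb E[(q-Y)(1,X,G)]=0,\qquad \mathbb E[(q'-Y)(1,X)]=0. \tag{3}
$$

In particular, $\mathbb Eq=\mathbb Eq'$ and $\Gamma=D-D'$.

### A.1 Results in Section 3

**Proof of Proposition 1.** The two logits are not almost surely equal, since $c>0$. As $\sigma$ is strictly increasing, (3) gives

$$
0<\mathbb E\big[(q-q')\big(b-b'+(w-w')\cdot X+cG\big)\big]=c\Gamma .
$$

The differences in mean predictions are $D/\kappa=\mathsf{DBR}$ and $D'/\kappa=\mathsf{DBR}-\Gamma/\kappa$.

For the loss, consider the unaware logit $b+c\pi+w\cdot X$, which differs from the aware logit by $-c(G-\pi)$. In the Taylor expansion of the loss, the linear term vanishes by (3). The remainder is at most $c^2\kappa/8$, because $\sigma'\le1/4$. The refitted model does at least as well. ∎

**Proof of Lemma 1.** Given $G$, the prediction $q$ is strictly increasing in $u\cdot Z$, so $\alpha>0$. The same holds for $\alpha'$ if $w'\ne0$.

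The orthogonal map $Z\mapsto2(u\cdot Z)u-Z$ preserves both $q$ and the law of $(Z,G)$. Hence $\mathbb E[qZ]=\alpha u$ and $\operatorname{Cov}(q,X)=\alpha u+Dm$. Likewise $\operatorname{Cov}(q',X)=\alpha'u'+D'm$. These vectors are equal by (3), which gives (1).

Adding $\Gamma m$ increases the component of a vector along $m$ and leaves the orthogonal component unchanged. It therefore cannot decrease the cosine with $m$, and it increases the length if $a\ge0$. If $w'=0$, then (1) gives $a<0=z$. ∎

### A.2 Results in Section 4

We start with two consequences of $\psi''\le1$.

First, let $g(t)=\int_t^\infty yf(y)\,dy$. Both $f$ and $g$ are even, and $\psi'(y)\le y$ for $y\ge0$. For $R>t\ge0$, we thus have $f(t)-f(R)=\int_t^R\psi'f\le g(t)$. Letting $R\to\infty$ along a sequence with $f(R)\to0$ gives

$$
g\ge f. \tag{4}
$$

Second, let $T=Z_1+dG$ with $d\ge0$. Then $h(t)=P(G=1\mid T=t)$ equals $\sigma\big(\log\frac{\pi}{1-\pi}+\psi(t)-\psi(t-d)\big)$, so

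$$
h'(t)\le d/4. \tag{5}
$$

**Proof of Lemma 2.** The case $x=0$ is immediate, so let $x\ne0$. Since

$$
Q=\int\mathbb 1[Z_1+xG>t]\;s\,\sigma'(b+st)\,dt,
$$

it suffices to treat $I=\mathbb 1[Z_1+xG>t]$. We have $\operatorname{Cov}(I,G)=\kappa\int_{t-x}^tf$, which has the sign of $x$. By (4) and the Cauchy–Schwarz inequality,

$$
\mathbb E[IZ_1]=\pi g(t-x)+(1-\pi)g(t)\ge\kappa\Big(\sqrt{f(t-x)}+\sqrt{f(t)}\Big)^2 .
$$

Let $k=|x|/2$. The function $y\mapsto\log f(t-x/2+y)+y^2/2$ is convex, so it lies below its chord on $[-k,k]$. Hence there are $C>0$ and $\lambda\in\mathbb R$ such that $f(t-x/2+y)\le C\varphi(y)e^{\lambda y}$ on $[-k,k]$, with equality at both endpoints. It follows that

$$
\frac{|\operatorname{Cov}(I,G)|}{\mathbb E[IZ_1]}\le\frac{\int_{-k}^k\varphi(y)\cosh(\lambda y)\,dy}{2\varphi(k)\,(1+\cosh\lambda k)} .
$$

By convexity, $\cosh\lambda y\le1+(\cosh\lambda k-1)|y|/k$ on this interval. Since $\varphi$ decreases in $|y|$, the $\varphi$-weighted mean of $|y|$ on $[-k,k]$ is at most $k/2$. The numerator is therefore at most $(2\Phi(k)-1)(1+\cosh\lambda k)/2$, and the ratio is at most $K(|x|)$. ∎

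**Proof of Lemma 3.** We represent both models on the same pair $(Z_1,G)$. Let

$$
T=Z_1+dG,\qquad S=b+sT,\qquad S'=b'+s'(Z_1+zG),\qquad Q=\sigma(S),\qquad Q'=\sigma(S').
$$

By spherical symmetry,

$$
\mathbb E[Q-Q']=0,\qquad \mathbb E[(Q-Q')G]=\Gamma,\qquad \mathbb E[(Q-Q')Z_1]=\alpha-\alpha' .
$$

*Step 1: the refitted model is flatter.* Let $\omega=u\cdot u'$. Inner products of (1) with $u'$ and $u$ give

$$
\alpha'-\alpha\omega=\Gamma z,\qquad \alpha'\omega-\alpha=\Gamma a. \tag{6}
$$

Subtracting yields $(\alpha+\alpha')(1-\omega)=\Gamma(z-a)$. Therefore

$$
J:=\mathbb E[(Q-Q')(Z_1+zG)]=\alpha-\alpha'+\Gamma z=\alpha(1-\omega)=\frac{\alpha\Gamma(z-a)}{\alpha+\alpha'}\ge0. \tag{7}
$$

As $\Gamma>0$, the variables $Q$ and $Q'$ are not almost surely equal. Hence

$$
0<\mathbb E[(Q-Q')(S-S')]=(s-s')J-s(z-d)\Gamma. \tag{8}
$$

Since $z\ge d$, this forces $s>s'$.

*Step 2: $C(t):=\mathbb E[(Q-Q')\mathbb 1[T>t]]$ is nonnegative for all $t$.* We have

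$$
S-S'=b-b'+(s-s')T-s'(z-d)G .
$$

On $\{G=j\}$, the difference $Q-Q'$ therefore has the sign of $T-t_j$, for some $t_0\le t_1$.

If $t\le t_0$, then $C(t)=-\mathbb E[(Q-Q')\mathbb 1[T\le t]]\ge0$. If $t>t_0$, the contribution of $\{G=0\}$ to $C(t)$ is nonnegative. The contribution of $\{G=1\}$ is nonnegative for $t\ge t_1$, and for $t<t_1$ it equals $\Gamma-\mathbb E[(Q-Q')G\,\mathbb 1[T\le t]]\ge\Gamma$.

*Step 3: conclusion.* Given $T$, the variable $Q$ is constant and $Q'$ is nondecreasing in $G$. Hence $\Gamma\le\mathbb E[(Q-Q')h(T)]$. By Fubini's theorem, Step 2 and (5),

$$
\Gamma\le\int h'(t)C(t)\,dt\le\frac d4\int C(t)\,dt=\frac d4\,\mathbb E[(Q-Q')T]=\frac d4\big(J-(z-d)\Gamma\big).
$$

Substituting (7) and dividing by $\Gamma$ proves the lemma. ∎

We prove Proposition 3 next, because one case of Proposition 2 uses it.

**Proof of Proposition 3.** We remove the penalty gradually. For $\tau\in[0,c]$, fix the coefficient of $G$ at $\tau$, minimise the loss over the other coefficients, and call the result $q_\tau$. The loss is $C^2$, with positive definite Hessian and compact sublevel sets. The minimiser therefore exists and is $C^1$ in $\tau$.

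Let $M$ be the $\tau$-derivative of the logit, which is $G$ plus an affine function of $X$. Differentiating the first-order conditions shows that $M$ is orthogonal to $(1,X)$ under the weight $q_\tau(1-q_\tau)$. Hence

$$
\partial_\tau\mathbb E[q_\tau G]=\mathbb E[q_\tau(1-q_\tau)M^2]>0 .
$$

We may thus parametrise the path by $\gamma=\mathbb E[(q-q_\tau)G]\in[0,\Gamma]$. A subscript $\gamma$ denotes a quantity on the path, and a dot denotes its derivative.

The proof of Lemma 1 gives $\alpha_\gamma u_\gamma=\alpha u+\gamma m$. This vector is nonzero because $a\ge0$. Differentiating its length and its inner product with $m$ gives

$$
\dot\alpha_\gamma=a_\gamma,\qquad \dot a_\gamma=\frac{\mu^2-a_\gamma^2}{\alpha_\gamma}\ge0. \tag{9}
$$

Let $\Delta_\gamma=d_\gamma-a_\gamma=\tau/s_\gamma\ge0$, so that $d_\gamma\ge a_\gamma\ge0$.

To find $\dot d_\gamma$, represent the model as $\sigma(b_\gamma+s_\gamma T)$ with $T=Z_1+d_\gamma G$. Its derivative is $WR$, where

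$$
W=\sigma'(b_\gamma+s_\gamma T),\qquad R=\dot b_\gamma+\dot s_\gamma T+s_\gamma\dot d_\gamma G .
$$

The moments of the model against $1$, $G$ and $Z_1$ have derivatives $0$, $-1$ and $a_\gamma$. Thus

$$
\mathbb E[WR]=0,\qquad \mathbb E[WRG]=-1,\qquad \mathbb E[WRT]=-\Delta_\gamma .
$$

Let $N=G-\beta_0-\beta T$ be the residual of the $W$-weighted least-squares regression of $G$ on $(1,T)$. Then

$$
s_\gamma\dot d_\gamma\,\mathbb E[WN^2]=\mathbb E[WRN]=-1+\beta\Delta_\gamma .
$$

Since $W$ is a function of $T$, the number $\beta$ is also the weighted regression slope of $h(T)$ on $T$. So $\beta\le d_\gamma/4$ by (5). Integration by parts and (4) give

$$
\alpha_\gamma=\mathbb E\int s_\gamma\,\sigma'\big(b_\gamma+s_\gamma(y+d_\gamma G)\big)\,g(y)\,dy\ge s_\gamma\mathbb EW .
$$

Therefore $0<\mathbb E[WN^2]\le\mathbb E[W(G-\tfrac12)^2]\le\alpha_\gamma/(4s_\gamma)$, and

$$
\dot d_\gamma\le-\frac{4-d_\gamma\Delta_\gamma}{\alpha_\gamma}\qquad\text{whenever } d_\gamma\Delta_\gamma<4. \tag{10}
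$$

The condition in (10) holds at $\gamma=0$. While it holds, $d_\gamma$ and $\Delta_\gamma$ are nonnegative and decreasing. Hence $d_\gamma\Delta_\gamma\le d(d-a)$ on the whole path.

At $\gamma=\Gamma$ we have $a_\gamma=d_\gamma=z$. With $I=\int_0^\Gamma d\gamma/\alpha_\gamma$, integrating (9) and (10) gives

$$
z-a\le(\mu^2-a^2)I,\qquad d-z\ge\big(4-d(d-a)\big)I .
$$

The claim follows from $\rho=(z-a)/\big((z-a)+(d-z)\big)$. ∎

**Proof of Proposition 2.** Lemma 1 gives $\rho\ge0$. Recall that $d\ge0$ and $|a|,|z|\le\mu$. By (2), $K(x)/x$ is increasing and at least $1/4$. With $\eta=\mu d_*=d_*/K(d_*)$, this gives

$$
\eta\le4,\qquad K(x)\le x/\eta\quad\text{for }0\le x\le d_*. \tag{11}
$$

**Upper bound for $\mu\ge d_*$.** Here $\theta\ge1$, so we may assume $z>d$. Then $z>0$ and $w'\ne0$.

*Case $\alpha'\ge\alpha$.* The weighted mean in Lemma 3 is at least $(a+z)/2$. Hence $d>0$ and $d\ge(a+z)/2+4/d$. Since $d<\mu$ and $z-a\le2\mu$,

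$$
\frac4d\ge\frac4\mu\ge d_*\ge\frac{d_*(z-a)}{2\mu}.
$$

Thus $d-a\ge(z-a)(\mu+d_*)/(2\mu)$, which is $\rho\le\theta$.

*Case $\alpha'<\alpha$.* Here $a<0$ by Lemma 1. The components of (1) orthogonal to $m$ give $\alpha'^2(\mu^2-z^2)=\alpha^2(\mu^2-a^2)$, so $z\le|a|$. As $D'\ge0$, equation (1) and Lemma 2 give

$$
\alpha|a|\le\Gamma\mu^2\le D\mu^2\le\alpha K(d)\mu^2 .
$$

By (11), $K(d_*|a|/\mu)\le|a|/\mu^2\le K(d)$, so $d\ge d_*|a|/\mu$. Therefore $\rho\le2|a|/(d+|a|)\le\theta$.

**Upper bound for $\mu<d_*$.** Let $r=\mu/d_*<1$, so that $\theta=2r/(1+r)$ and $\mu^2=r\eta$. With $\Delta=d-a$, we must show

$$
z\le\Psi:=a+\theta\Delta=\frac{2rd+(1-r)a}{1+r}.
$$

If $d\ge d_*$, then $\Psi\ge(2\mu-(1-r)\mu)/(1+r)=\mu\ge z$. So assume $d<d_*$. Since also $|z|<d_*$, Lemma 2 and (11) apply to both models. (If $w'=0$, then $D'=0$.) Together with (1), they give

$$
\alpha'z-\alpha a=\Gamma\mu^2\le r\big(\alpha d+\alpha'\max(-z,0)\big). \tag{12}
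$$

*Case $z<0$.* We have $\alpha a<\alpha'z<0$. The vector $\alpha'u'$ has a shorter component along $m$ than $\alpha u$ and the same orthogonal component, so $\alpha'\le\alpha$. By (12),

$$
(1+r)\alpha z\le(1+r)\alpha'z\le\alpha(a+rd).
$$

Hence $z\le(a+rd)/(1+r)\le\Psi$, where the last step uses $a\le d$.

*Case $a\le0\le z$.* By (12), $a\ge-rd$, and so $\Psi\ge rd$. Also by (12), $\epsilon:=\Gamma\mu/\alpha\le d/d_*<1$. The inner product of (1) with $u$ gives $\alpha'\ge\alpha(1+\epsilon a/\mu)>0$. Therefore

$$
z=\frac{\alpha(a+\epsilon\mu)}{\alpha'}\le\frac{a+\epsilon\mu}{1+\epsilon a/\mu}\le\epsilon\mu\le rd\le\Psi .
$$

The first inequality uses $z\ge0$, and the second uses $a\le\epsilon^2a$.

*Case $a>0$.* Here $z>0$ and $\alpha'>\alpha$, so (12) gives $z\le a+rd$. Suppose that $z>\Psi$. Then $\theta\Delta<rd$, that is, $\Delta<(1+r)d/2$. It follows that

$$
\mu\ge z>\Psi=d-(1-\theta)\Delta>\frac{(1+r)d}2 .
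$$

Combining these two bounds,

$$
d\Delta<\frac{(1+r)d^2}{2}<\frac{2\mu^2}{1+r}=\frac{2r\eta}{1+r}\le\frac{(1+r)\eta}{2}.
$$

As $\eta\le4$, we obtain $4-d\Delta>(1-r)\eta/2>0$. Proposition 3 now gives

$$
\rho\le\frac{\mu^2}{\mu^2+4-d\Delta}<\frac{r\eta}{r\eta+(1-r)\eta/2}=\theta,
$$

which contradicts $z>\Psi$.

**Tightness.** In Example 2, the aware model is correctly specified, with $c=s(d+\mu)$, masked gap $a=-\mu$ and aware gap $d>0$. As $s\to\infty$, we have $\alpha\to\varphi(d/2)$ and $D\to(2\Phi(d/2)-1)/4$. Since $d>d_*$,

$$
\operatorname{Cov}(Y,X)=\mu D-\alpha\longrightarrow\varphi(d/2)\big(\mu K(d)-1\big)>0 .
$$

For large $s$, (3) therefore forces $w'>0$, so $z=\mu$. Then $\rho=2\mu/(\mu+d)$, which tends to $\theta(\mu)$ as $d\downarrow d_*$.

Both models have mean prediction $1/2$ and symmetrically distributed logits. At threshold $1/2$, each thus selects half of the population. Their disparate impacts are $2\Phi(d/2)-1$ and $2\Phi(\mu/2)-1$, which gives the numbers in Example 2. ∎

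**Proof of Corollary 1.** The claims at equal capacity follow from Propositions 1 and 2, since $\theta(\mu)-1$ has the sign of $\mu-\mu^*$.

For arbitrary thresholds, let $t$ and $t'$ be the standardised cut-offs of the two models. A lower rate for $\mathcal B$ means $t'>t$, and a higher rate for $\mathcal A$ means $t'-z<t-d$. Together these imply $z>d$, contradicting $\rho<1$. If $w'=0$, the refitted rates are equal across groups, and the claim follows from $d\ge0$. ∎

**Proof of Proposition 4.** For the first part, Lemma 1 gives $\alpha'>\alpha$, and in particular $w'\ne0$. If $z\ge d$, the weighted mean in Lemma 3 exceeds $(a+z)/2\ge(a+d)/2$. The lemma then gives $d(d-a)>8$.

For the second part, we choose the two models first and then construct the data. Let $\pi=1/2$ and let $Z_1$ be standard normal. For $k>0$ and $z\ge d$, set

$$
Q=\sigma\big(2k(Z_1+dG-d/2)\big),\qquad Q'_z=\sigma\big(k(Z_1+zG-z/2)\big).
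$$

Both have mean $1/2$. Define

$$
\alpha=\mathbb E[QZ_1],\qquad \alpha'(z)=\mathbb E[Q'_zZ_1],\qquad \Gamma(z)=\mathbb E[(Q-Q'_z)G],
$$

and

$$
J(z)=\alpha-\alpha'(z)+z\Gamma(z),\qquad A(z)=z-\Big(1+\frac{\alpha'(z)}{\alpha}\Big)\frac{J(z)}{\Gamma(z)} .
$$

*Step 1: $A(d)>a$ for large $k$.* Let $V=Z_1+dG-d/2$, and let $p_V$ be its density, which is bounded, continuous and positive. We have $P(G=1\mid V)=\sigma(dV)$. Substituting $y=kV$ gives

$$
k^2J(d)=\int\big(\sigma(2y)-\sigma(y)\big)\,y\;p_V(y/k)\,dy,
$$

$$
k^2\Gamma(d)=\int\big(\sigma(2y)-\sigma(y)\big)\,k\big(\sigma(yd/k)-\tfrac12\big)\,p_V(y/k)\,dy .
$$

Both are positive, and $\Gamma(d)/J(d)\to d/4$ as $k\to\infty$ by dominated convergence. Both $\alpha$ and $\alpha'(d)$ tend to $\varphi(d/2)$. Hence $A(d)\to d-8/d>a$. Fix $k$ with $A(d)>a$.

*Step 2: $A(z)=a$ for some $z>d$.* As $z\to\infty$, we have $Q'_z\to G$, so $\Gamma(z)$ becomes negative. Let $z_1>d$ be its first zero. Identity (8), with slopes $2k$ and $k$, shows that $J>0$ on $[d,z_1]$. Thus $A$ is continuous on $[d,z_1)$ and tends to $-\infty$ at $z_1$. Fix $z\in(d,z_1)$ with $A(z)=a$, and drop the argument $z$ from now on.

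*Step 3: the data.* Let $\omega=1-J/\alpha<1$. The definitions of $J$ and $A$ give both equations in (6). The second of them shows that $\omega>0$, because $a\ge0$. Choose unit vectors $u,u'\in\mathbb R^2$ with $u\cdot u'=\omega$, and put

$$
m=(\alpha'u'-\alpha u)/\Gamma .
$$

By (6), $u\cdot m=a$ and $u'\cdot m=z$. Let $X\mid G\sim N(Gm,I_2)$ and

$$
P(Y=1\mid X,G)=q=\sigma\big(2k(u\cdot X+(d-a)G-d/2)\big).
$$

This aware model has masked gap $a$ and aware gap $d$. The model $q'=\sigma(k(u'\cdot X-z/2))$ has mean $1/2$ and satisfies

$$
\operatorname{Cov}(q',X)-\operatorname{Cov}(q,X)=\alpha'u'-\alpha u-\Gamma m=0 .
$$

It therefore satisfies (3) and is the refitted model. Its gap is $z>d$, so $\rho>1$. ∎
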